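# Colors and Congruence: Characterizing Quiver Mutation Classes of Types $\tilde D$, $\tilde E$ and $E_n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Describing a quiver mutation class without performing mutations is a basic problem in cluster theory. He et al. trained a graph neural network on quivers of types $A$, $D$, $E$, $\tilde A$, $\tilde D$ and $\tilde E$, and used it to obtain an explicit description of type $\tilde D$. We extend that theorem in two directions. We describe the class of $\tilde D_{n-1}$ explicitly under the $m$-colored mutation of Buan and Thomas for every $m\ge1$, where $m=1$ is ordinary mutation. We also give one criterion for all six types, all ranks and all $m$: a condition on chordless cycles together with an integral congruence of matrices. It covers the infinite classes $E_n$ with $n\ge10$, and more generally all star-shaped quivers. For Dynkin and affine trees, the congruence reduces to a numerical test.

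## 1. Introduction

A mutation class is defined by a process: start with one quiver and mutate it in every possible way. A characterization replaces this process with conditions that can be checked on a single quiver. Guided by the hidden representations of a neural network, He et al. (2024) found such a characterization for type $\tilde D$. The class consists of their paired types and eight further subtypes. Henrich (2011) had obtained an equivalent description.

Two questions follow naturally. The first concerns the remaining types in their dataset, especially $E_n$, whose mutation class is infinite for $n\ge10$. The second concerns *colored mutation* (Buan & Thomas, 2009), which governs higher cluster categories. The colored version of the simpler type $D$ was settled only recently (Gubitosi & Qureshi, 2026).

Our contributions are the following. (1) We characterize the $m$-colored mutation class of every acyclic quiver. For all six types above, the criterion needs only a cycle condition and an integral congruence (Theorem 5.1). (2) For Dynkin types, $\tilde D$ and $\tilde E$, we replace the congruence by a numerical test (Theorem 5.3). (3) We describe the colored quivers of type $\tilde D$ explicitly for every $m$ (Theorem 6.2). The case $m=1$ is the theorem of He et al.

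## 2. Background and Related Work

### 2.1 Mutation-Finite Quivers

For ordinary mutation, types $A$, $D$ and $\tilde A$ were described by Buan & Vatne (2008), Vatne (2010) and Bastian (2011). Barot et al. (2006) and Seven (2011) recognize Dynkin and affine types through positive definite and semidefinite quasi-Cartan companions. Theorem 5.3 is a colored counterpart of their criteria.

For colored mutation, the characterizations we know of cover types $A$, $\tilde A$ and $D$; see Gubitosi & Qureshi (2026) and its references. Jacquet-Malo (2017) models the higher cluster categories of type $\tilde D$ by dissections of a polygon with two inner $(m-1)$-gons, and relates flips to colored mutation. The graphs in Section 6 are dual to dissections of this kind, so the geometric idea there is hers. We use it to classify the quivers themselves, with an independent proof.

### 2.2 Mutation and Bilinear Forms

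Fomin & Neville (2024) attach a unipotent matrix to an ordered quiver and show that proper mutations preserve its integral congruence class. By Neville (2024) and Neville & Thomas (2026), this gives an invariant of every acyclic mutation class. Fomin and Neville point out that congruence does not imply mutation equivalence in general. Theorem 5.1(b) supplies a converse, which to our knowledge is new for the family $E_n$ even when $m=1$.

The link between colored quivers and graded morphisms is due to King & Qiu (2015); see also Buan et al. (2012). The link between exceptional sequences and real roots comes from Igusa & Schiffler (2010) and Hubery & Krause (2016). For $m=1$, Theorem 5.1(a) is close to the description of $c$-vectors by Speyer & Thomas (2013). Balnojan & Hertling (2024) recognize ADE unipotent matrices through their monodromy, which is related to the definite case of Lemma C.2.

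## 3. Preliminaries

### 3.1 Colored Quivers and Mutation

Fix $m\ge1$.

**Definition 3.1.** An *$m$-colored quiver* $Q$ has a finite vertex set and multiplicities $a_{ij}=a_{ji}\ge0$ for $i\ne j$. If $a_{ij}>0$, then $i$ and $j$ are *neighbors*, and the $a_{ij}$ arrows $i\to j$ have a color $c(i,j)\in\{0,\dots,m\}$. We require $c(i,j)+c(j,i)=m$.

**Definition 3.2.** Let $P$ be the set of neighbors $p$ of $j$ with $c(j,p)=0$. The *mutation* $\mu_jQ$ is formed as follows.

1. For each $p\in P$ and each neighbor $r\notin P$ of $j$, add $a_{jp}a_{jr}$ arrows $p\to r$ of color $c(j,r)$.
2. Cancel parallel arrows of different colors in pairs.
3. Lower each $c(j,i)$ by one, modulo $m+1$.

Reverse arrows change accordingly.

This is the rule of Buan and Thomas; the arrows that their rule adds within $P$ cancel each other. For $m=1$, the arrows of color $0$ undergo ordinary mutation.

Throughout, $\Delta$ is a connected acyclic quiver on $n$ vertices. We give its arrows color $0$ and their reverses color $m$. The class $[\Delta]_m$ consists of the colored quivers obtained from it by mutations, up to isomorphism.

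### 3.2 Euler Forms

Number $\Delta$ so that arrows point from smaller to larger vertices. Its *Euler matrix* $E_\Delta$ is the identity minus its adjacency matrix. On $\mathbb Z^n$, with standard basis $\alpha_1,\dots,\alpha_n$, put
$$\chi(x,y)=x^TE_\Delta y,\qquad (x,y)=\chi(x,y)+\chi(y,x).$$
A vector $\beta$ of *norm* $(\beta,\beta)=2$ defines a reflection $s_\beta(x)=x-(x,\beta)\beta$. The $s_{\alpha_i}$ generate the Weyl group, and the *real roots* are the images of the $\alpha_i$ under this group.

We call $\Delta$ *almost Dynkin* if deleting some vertex leaves a disjoint union of Dynkin quivers. This includes all Dynkin and affine quivers. It also includes all star-shaped trees, and hence $E_n$ for every $n$.

## 4. Methods

### 4.1 Admissible Numberings

Number the vertices of $Q$ by $1,\dots,n$. Let $Z=(v_1,\dots,v_\ell)$, $\ell\ge3$, be a cycle in the graph of neighbors, with a direction of travel and $v_{\ell+1}=v_1$. Let $\operatorname{des}Z$ count the indices $t$ with $v_t>v_{t+1}$. The *defect* of $Z$ is
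$$\delta(Z)=\sum_t c(v_t,v_{t+1})-m\operatorname{des}Z .$$
Reversing the direction changes the sign of $\delta$.

**Definition 4.1.** The numbering is *admissible* if every chordless cycle either has defect $0$, or has a direction in which $\operatorname{des}Z=1$ and $\delta(Z)=-1$. The *companion* $U$ is the upper triangular matrix with ones on the diagonal and
$$U_{ij}=(-1)^{c(i,j)+1}a_{ij}\qquad(i<j),$$
read as zero for non-neighbors.

For $m=1$, this is the unipotent companion of Fomin and Neville.

### 4.2 Exceptional Sequences

Let $\mathcal D$ be the bounded derived category of complex representations of $\Delta$, and write $\operatorname{Hom}^t(X,Y)=\operatorname{Hom}(X,Y[t])$. A sequence $(X_1,\dots,X_\ell)$ is *exceptional* if $\operatorname{Hom}^*(X_i,X_i)=\mathbb C$ and $\operatorname{Hom}^*(X_j,X_i)=0$ for $i<j$. It is *complete* if $\ell=n$.

For $i<j$, put $a_{ij}=\dim\operatorname{Hom}^*(X_i,X_j)$. If this space is nonzero, it lies in a single degree $d_{ij}$, and we set
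$$c(i,j)=d_{ij}-1,\qquad c(j,i)=m-c(i,j).$$
An *$m$-sequence* is a complete exceptional sequence with all $d_{ij}\in\{1,\dots,m+1\}$. For an $m$-sequence these data form a colored quiver.

**Proposition 4.2.** *The class $[\Delta]_m$ consists exactly of the quivers of $m$-sequences. The numbering given by an $m$-sequence is admissible.*

The proof is in Appendix B.

## 5. Extracting Quiver Characterizations

### 5.1 The Mutation Classes of Acyclic and $E_n$ Quivers

**Theorem 5.1.** *Let $Q$ be an $m$-colored quiver on $n$ vertices.*

*(a) $Q\in[\Delta]_m$ if and only if $Q$ has an admissible numbering with $U=g^TE_\Delta g$ for some $g\in GL_n(\mathbb Z)$ whose columns are real roots.*

*(b) Suppose $\Delta$ is almost Dynkin, for instance of type $A$, $D$, $\tilde A$, $\tilde D$, $\tilde E$, or $E_n$ for any $n\ge6$. Then $Q\in[\Delta]_m$ if and only if $Q$ has an admissible numbering whose companion is congruent to $E_\Delta$ over $\mathbb Z$.*

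The proof is in Appendix C. Part (b) holds even though vectors of norm $2$ need not be real roots. For example, the lattice $E_{11}$ is the orthogonal sum of $E_{10}$ and a line spanned by a vector of norm $2$. That vector pairs evenly with the whole lattice, so it is not a real root.

Integral congruence is decidable (Grunewald & Segal, 1980), although we make no claim about efficiency. The next example shows that the hypothesis in (b) cannot simply be dropped.

**Example 5.2.** Let $m=1$. Take three arrows $1\to3$, three arrows $2\to4$, and single arrows $1\to4$ and $2\to3$. Form $\Delta$ by adding $1\to5$. Form $Q$ by adding instead $5\to2$, $3\Rightarrow5$ and $4\Rightarrow5$. This numbering of $Q$ is admissible. With $J$ the $2\times2$ matrix of ones, we have $U=g^TE_\Delta g$ for
$$g=\begin{pmatrix}I-J&2J&0\\-2J&I+7J&0\\0&0&1\end{pmatrix}.$$

In $\mu_5Q$, the chordless cycles $(2,5,3)$, $(2,5,4)$, $(1,3,2,4)$ and $(1,3,5,4)$ cover each edge twice. Their defects therefore have even sum in any numbering. In an admissible numbering with $m=1$, a chordless cycle has odd defect exactly when it is oriented. Only the first of these four cycles is oriented. So $\mu_5Q$ has no admissible numbering, and by (a), $Q$ is not mutation equivalent to any acyclic quiver.

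### 5.2 The Mutation Classes of Dynkin, $\tilde D$ and $\tilde E$ Quivers

**Theorem 5.3.** *Let $\Delta$ be Dynkin or of type $\tilde D$ or $\tilde E$. A connected $m$-colored quiver on $n$ vertices lies in $[\Delta]_m$ if and only if it has an admissible numbering such that:*

1. *$U+U^T$ is positive semidefinite and has the same Smith normal form as $E_\Delta+E_\Delta^T$;*
2. *$\operatorname{tr}(U^{-1}U^T)=1$.*

This is also proved in Appendix C.

## 6. Characterizing Colored $\tilde D$ Quivers

We describe these quivers by plane graphs whose *edges* are the vertices of the quiver. The vertices of such a graph will be called *nodes*. A *corner* $(i,j)$ at a node is the sector from an edge $i$ to the next edge $j$ clockwise.

**Definition 6.1.** A *pattern* is a connected loopless multigraph on the oriented sphere with $n\ge5$ edges and three faces. Two faces are called *holes* and the third is *outer*. Each corner has a nonnegative integer *angle*, subject to the following conditions.

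- **(P1)** The angles at each node sum to $m+2$.
- **(P2)** In each hole, the sum of $(\text{angle}-1)$ over its corners is $m-1$.
- **(P3)** Angle $0$ occurs only in a hole that is a digon.

Two edges bounding a digon hole are *partners*. They are *twins* if that hole has a zero angle.

Write $g_a(i,j)$ for the total clockwise angle from $i$ to $j$ at a node $a$. In the *quiver of a pattern*, partners are not neighbors. For any other pair, $a_{ij}$ is the number of common nodes, and $c(i,j)=g_a(i,j)-1$ at any common node $a$. Lemma D.1 shows that this is well defined.

**Theorem 6.2.** *For all $m\ge1$ and $n\ge5$, the class $[\tilde D_{n-1}]_m$ consists exactly of the quivers of patterns with $n$ edges. Every pattern arises from one of the following graphs by attaching trees in the outer face.*

- **Paired.** *The holes are bounded by two cycles, which share one node or are joined by a path.*
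- **Adjacent.** *The holes are bounded by two cycles sharing a path of one or two edges.*
- **Nested.** *A digon is attached inside a cycle at one node. The holes are the digon and the region between it and the cycle.*

For $m=1$, the angles at a node sum to $3$. Adjacent cycles then share only one edge, and a node shared by paired or nested cycles must carry a zero angle. This gives the subtypes of He et al.:

| Pattern for $m=1$ | Subtype |
|---|---|
| Paired, with disjoint cycles | their paired types |
| Twins sharing a node with a cycle of length $\ge3$ | V |
| Twins sharing a node with a non-twin digon | V′ |
| Two pairs of twins sharing a node | VI′ |
| Adjacent, with a digon hole | Va, Va′ |
| Adjacent, with no digon hole | VI |
| Nested | Vb, Vb′ |

Three new configurations appear for $m\ge2$. Two long cycles can share a node, adjacent cycles can share two edges, and a nested digon need not consist of twins. Theorem 6.2 is proved in Appendix D.

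## 7. Conclusion

The description of type $\tilde D$ by He et al. is the case $m=1$ of a classification valid for every number of colors. All six types they studied, including the infinite classes $E_n$, are characterized by a cycle condition and the congruence class of a bilinear form. For $E_n$ with $n\ge10$, our description is arithmetic and does not take the form of a list of subquivers. We do not know whether Theorem 5.1(b) extends to all trees.

## A. Additional Background

We use the following published facts. For (F1)–(F3), see Bondal (1990) and Crawley-Boevey (1993).

**(F1)** Every indecomposable object of $\mathcal D$ is $M[h]$ for a representation $M$. We call $h$ its *level*. A nonzero morphism between indecomposables raises the level by $0$ or $1$. For an exceptional pair $(X,Y)$, the space $\operatorname{Hom}^*(X,Y)$ lies in at most one degree.

**(F2)** Suppose this space has dimension $a$ and degree $d$. The cone $L_XY$ of the evaluation map lies in a triangle
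$$Y\to L_XY\to X[1-d]^a\to Y[1],\tag{1}$$
whose first map is nonzero. If $a=0$, then $L_XY=Y$. Replacing consecutive terms $(X,Y)$ by $(L_XY,X)$ is an invertible operation on exceptional sequences, and $[L_XY]=s_{[X]}[Y]$. The operation $L_X$ preserves graded morphism spaces between terms following $X$. The space $\operatorname{Hom}^*(L_XY,X)$ has dimension $a$ and degree $1-d$.

**(F3)** The classes of a complete exceptional sequence are real roots and form a basis of $\mathbb Z^n$. The sequence has *dual objects* $T_i$: these are indecomposable, $\operatorname{Hom}^*(T_i,X_j)=0$ for $i\ne j$, and $\operatorname{Hom}^*(T_i,X_i)=\mathbb C$ in degree $0$. An exceptional sequence of length $r$ generates $D^b(\mathcal W)$ for an exact subcategory $\mathcal W\subset\operatorname{rep}\Delta$, equivalent to the representations of an acyclic quiver on $r$ vertices.

**(F4)** Consider complete exceptional sequences, regarded as sets, with all $d_{ij}\ge1$ and all levels in $\{0,1\}$. They are connected by the following *tilts* and their inverses. Choose $X_j$ of level $1$, replace it by $X_j[-1]$, and replace each $X_p$ with $\operatorname{Hom}^1(X_j,X_p)\neq0$ by $L_{X_j}X_p$.

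Indeed, these sets are the two-term simple-minded collections (Buan et al., 2012; Koenig & Yang, 2014). Their exchange graph is that of the cluster-tilting objects (Brüstle & Yang, 2013, §4), which is connected (Buan et al., 2006).

**(F5)** Let $s_1,\dots,s_n$ be distinct simple reflections of a Coxeter group of finite rank. Every factorization of $s_1\cdots s_n$ into $n$ reflections is obtained from $(s_1,\dots,s_n)$ by *Hurwitz moves* $(s,t)\mapsto(sts,s)$ and their inverses (Baumeister et al., 2014, Theorem 1.3).

## B. Proof of Proposition 4.2

The integers $c(i,j)$, and hence defects, make sense for any exceptional sequence. Its *rotation* is
$$(L_{X_1}X_2,\dots,L_{X_1}X_\ell,\,X_1[-m-1]).$$
By (F2), rotation preserves all $a_{ij}$ and $c(i,j)$ and shifts the numbering cyclically. It therefore preserves the descent count and defect of every cycle. We may also interchange consecutive terms that are not neighbors.

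**Lemma B.1.** *The numbering of every exceptional sequence is admissible.*

*Proof.* Passing to a subsequence, assume that its graph is a cycle of length $\ell$. We show by induction that, in either direction, $\delta\ge-1$, with equality only if $\operatorname{des}=1$.

For $\ell=3$, apply $\operatorname{Hom}^*(-,X_3)$ to (1) for the pair $(X_1,X_2)$. The outer terms lie in degrees $d_{23}$ and $e=d_{13}+1-d_{12}$. By (F1), the middle term lies in at most one degree, so $e\in\{d_{23},d_{23}+1\}$. Thus $\delta(1,2,3)=d_{23}-e\in\{0,-1\}$.

For $\ell\ge4$, we can contract any vertex as follows. Rotate it to position $1$, and let $p<r$ be its neighbors. Move $X_1$ past $X_2,\dots,X_p$ by (F2), then delete it. By (1), the only new edge joins $p$ and $r$, with $c(p,r)=c(1,r)-c(1,p)$. We obtain a cycle of length $\ell-1$ with the same defect, so $\delta\ge-1$.

Now suppose $\delta=-1$. Let $\sigma_t\in\{1,\dots,\ell-1\}$ be $v_{t+1}-v_t$ modulo $\ell$, so that $\sum\sigma_t=\ell\operatorname{des}$. Two consecutive $\sigma_t$ never sum to $\ell$. Contracting $v_t$ preserves $\operatorname{des}$ if $\sigma_{t-1}+\sigma_t<\ell$, and otherwise lowers it by one.

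By induction every contraction has one descent, so $\operatorname{des}\le2$. Hence $\sum(\sigma_{t-1}+\sigma_t)\le4\ell\le\ell^2$. Some contraction therefore preserves $\operatorname{des}$, and $\operatorname{des}=1$. ∎

**Lemma B.2.** *Let an $m$-sequence have quiver $Q$, and suppose that no $i<j$ has $d_{ij}=m+1$. Replace $X_j$ by $X_j[-1]$, and replace each $X_p$ with $p>j$ and $d_{jp}=1$ by $L_{X_j}X_p$. The resulting objects can be ordered as an $m$-sequence with quiver $\mu_jQ$.*

*Proof.* The indicated $p$ form the set $P$ of Definition 3.2. We claim that no increasing path leads from a neighbor $r>j$ of $j$ with $r\notin P$ to a vertex of $P$. A shortest such path would form, with $j$, a chordless cycle with one descent and positive defect. This contradicts Lemma B.1.

Let $B$ be the set of vertices after $j$ from which an increasing path, possibly trivial, leads to $P$. By interchanging non-neighbors, place $B$ directly after $j$. The neighbors of $j$ in $B$ are exactly $P$. Moving $X_j$ past $B$ by (F2) and shifting it gives an exceptional sequence of the stated objects. By (F2), the colors at $j$ change as required, and the arrows within $P$ do not change.

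Let $p\in P$ and $r\notin P\cup\{j\}$. If $r$ is not a neighbor of $j$, then (1) shows that nothing changes between $p$ and $r$. Otherwise, apply $\operatorname{Hom}^*(X_r,-)$ or $\operatorname{Hom}^*(-,X_r)$ to (1), according as $r<j$ or $r>j$. The new morphism space lies in a long exact sequence with the old one and a space of dimension $a_{jp}a_{jr}$ in the degree of the edge $jr$.

If the old space is zero or the degrees agree, the dimensions add. If the degrees differ, (F1) forces the connecting map to be injective or surjective. The difference of the dimensions then survives in the degree of the larger space. These are steps 1 and 2 of mutation, and all degrees remain in $\{1,\dots,m+1\}$. ∎

**Lemma B.3.** *Quivers of $m$-sequences are closed under mutation and satisfy $\mu_j^{m+1}Q=Q$.*

*Proof.* Rotate $j$ to position $1$, so that Lemma B.2 applies. Apply it $m+1$ times. A neighbor $X_k$ is replaced by $L_{X_1}X_k$ at step $d_{1k}$ and precedes the shifted $X_1$ afterwards. Before a later step $t\le m+1$, their degree is $t-d_{1k}\le m$, so the hypothesis of the lemma persists. The final objects are those of the rotation, whose quiver is $Q$. ∎

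*Proof of Proposition 4.2.* Admissibility is Lemma B.1. The simple representations form an $m$-sequence with quiver $\Delta$. By Lemma B.3, every member of $[\Delta]_m$ comes from an $m$-sequence, and mutations between such quivers can be reversed. It remains to connect an arbitrary $m$-sequence to the simple representations.

*Step 1: bring all levels into $[0,m]$.* Shift the whole sequence so that its levels are nonnegative. By (F1), if $i<j$ are neighbors, the level of $X_i$ is at least that of $X_j$. We can therefore order the terms by weakly decreasing level. While $X_1$ has level $h\ge m+1$, rotate and reorder. The quiver is unchanged, and the levels remain nonnegative by (1) and (F1).

After a rotation, we may take as dual objects the old $T_i$ for $i\ne1$, together with $X_1[-m-1]$. The old $T_1$ had level at least $h-1$, and its replacement has level $h-m-1$. So the sum of the levels of the dual objects decreases. Each dual object has level at least $-1$, so the process stops.

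*Step 2: lower the top level.* Suppose all levels lie in $[0,s]$ with $1\le s\le m$. The terms of levels $s$ and $s-1$ form an initial segment, which generates some $D^b(\mathcal W)$. By (F4), tilts within these two levels connect the segment to the simple objects of $\mathcal W$, placed at level $s-1$.

Append the remaining terms to each intermediate segment. By (F1), each result is an $m$-sequence. For a term $X_j$ of level $s$, all degrees $d_{ij}$ with $i<j$ equal $1$. Also, every $X_p$ with $d_{jp}=1$ lies in the segment. So each tilt is a mutation, by Lemma B.2.

This lowers $s$. When $s=1$, the segment is the whole sequence, and we reach the simple representations of $\Delta$. ∎

## C. Proofs of Theorems 5.1 and 5.3

Suppose that $U=g^TE_\Delta g$ is unipotent and upper triangular, and let $\beta_1,\dots,\beta_n$ be the columns of $g$. They have norm $2$. By the usual formula for a product of reflections, $s_{\beta_1}\cdots s_{\beta_n}$ has matrix $-U^{-1}U^T$ in the basis $(\beta_i)$. Since $U^{-1}U^T=g^{-1}E_\Delta^{-1}E_\Delta^Tg$, we obtain
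$$s_{\beta_1}\cdots s_{\beta_n}=s_{\alpha_1}\cdots s_{\alpha_n}.\tag{2}$$

*Proof of Theorem 5.1(a).* If $Q\in[\Delta]_m$, realize it by an $m$-sequence. The numbering is admissible and $U_{ij}=\chi([X_i],[X_j])$. By (F3), the classes $[X_i]$ give the required $g$.

Conversely, suppose the $\beta_i$ are real roots. By (2) and (F5), Hurwitz moves take $(s_{\alpha_i})$ to $(s_{\beta_i})$. Perform the corresponding operations (F2) on the simple representations. After shifting terms to correct signs, we get an exceptional sequence with $[X_i]=\beta_i$.

By (F1), this sequence has the same multiplicities as $Q$, and its integers $c'(i,j)$ agree with $c(i,j)$ modulo $2$. The numbering is admissible for $c$ by hypothesis, and for $c'$ by Lemma B.1. In an admissible numbering, the defect of a chordless cycle is determined by its parity and the descent count. So the antisymmetric function $c'-c$ sums to zero around every chordless cycle. Splitting along chords shows that it sums to zero around every cycle.

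Hence $c'(i,j)-c(i,j)=t_j-t_i$ for some integers $t_i$. Then $(X_i[t_i])$ is an $m$-sequence with quiver $Q$, and Proposition 4.2 applies. ∎

Part (b) follows from (a) and the next lemma.

**Lemma C.1.** *If $\Delta$ is almost Dynkin, then integer vectors $\beta_1,\dots,\beta_n$ of norm $2$ satisfying (2) are real roots.*

*Proof.* If $\Delta$ is Dynkin or affine, every vector of norm $2$ is a real root (Kac, 1990, Proposition 5.10). Otherwise, choose a vertex $v$ whose deletion leaves Dynkin quivers. Let $f$ be the $v$-th coordinate and put $\alpha=\alpha_v$. The form is positive definite on $\ker f$, so its signature is $(n-1,1)$.

Let $\Phi$ be the set of *all* integer vectors of norm $2$, and let $\Gamma$ be the group generated by their reflections. It acts discretely on hyperbolic space, with locally finite mirrors. For any chamber $C$, it is a Coxeter group on the reflections in the walls of $C$. Its reflections are the $s_\beta$ with $\beta\in\Phi$, and the length of $w$ is the number of mirrors separating $C$ from $wC$ (Vinberg, 1985). We will find a chamber for which all the $s_{\alpha_i}$ are simple.

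Call $\beta\in\Phi$ *positive* if $f(\beta)>0$, or if $\beta$ is a positive root of the finite root system in $\ker f$. The vector $x$ with $(x,\cdot)=f$ has negative norm. Choose $y$ close to $x$ with $(y,\alpha_i)>0$ for all $i$. By local finiteness, $\beta$ is positive exactly when $(y,\beta)>0$. Let $C$ be the chamber containing $y$.

It suffices to show that $s_{\alpha_i}$ makes no positive vector negative except $\alpha_i$. For $i\ne v$, this holds because $s_{\alpha_i}$ preserves $f$ and is a simple reflection of the finite root system.

For $i=v$, suppose that $\beta$ and $\gamma=-s_\alpha\beta$ are both positive. Put $p=f(\beta)\ge0$ and $q=f(\gamma)\ge0$. Then
$$(\beta,\alpha)=(\gamma,\alpha)=p+q.$$
Positive roots in $\ker f$ pair nonpositively with $\alpha$. So if $pq=0$, then $p+q=0$ and $\gamma=-\beta$, a contradiction. Thus $p,q\ge1$. Write $\beta=p\alpha+u$ with $u\in\ker f$. Then $(u,\alpha)=q-p$, and
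$$2=(\beta,\beta)=2pq+(u,u).$$
This forces $u=0$ and $\beta=\alpha$.

So the $s_{\alpha_i}$ are distinct simple reflections of $\Gamma$. Choose a standard parabolic subgroup of finite rank containing them and the $s_{\beta_i}$. By (F5), Hurwitz moves take $(s_{\alpha_i})$ to $(s_{\beta_i})$. These moves produce only reflections in real roots. ∎

Put $\tau(U)=\operatorname{tr}(U^{-1}U^T)$. It is invariant under congruence.

**Lemma C.2.** *Let $U$ be a unipotent upper triangular integer matrix with connected graph. Suppose $U+U^T$ is positive semidefinite of corank at most one. Then $\tau(U)\le1$, with equality exactly when $U$ is integrally congruent to the Euler matrix of a tree.*

*Proof.* We use induction on $n$, the case $n=1$ being clear. Some index can be deleted from $U+U^T$ to leave a positive definite matrix. Passing to the basis $(e_2-U_{12}e_1,\dots,e_n-U_{1n}e_1,-e_1)$ keeps $U$ unipotent and upper triangular, and permutes $U+U^T$ cyclically. So we may assume that this index is $n$.

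Write $U=\begin{pmatrix}U'&u\\0&1\end{pmatrix}$ and $z=U'^{-1}u$. Let $U_k$ and $z_k$ be the restrictions to the connected components of $U'$. Block multiplication gives
$$\tau(U)=1+\sum_k\bigl(\tau(U_k)-z_k^TU_kz_k\bigr).\tag{3}$$
Connectedness gives $z_k\ne0$, so $z_k^TU_kz_k\ge1$. By induction, $\tau(U)\le1$.

Suppose equality holds. Then each $U_k$ is congruent to the Euler matrix of a Dynkin quiver, and $z_k$ is a root. In Dynkin type, a power of the Coxeter transformation takes any root to the class of an indecomposable injective. This transformation preserves the Euler form. We may therefore choose the Dynkin basis so that $-z_k$ is such a class.

In these bases, the last column of $U$ has one entry $-1$ in each component, and its other off-diagonal entries are zero. This is the Euler matrix of a tree.

Conversely, the Euler matrix of a tree has $\tau=1$. To see this, move a leaf to position $n$ as above. Then $u=\pm e_i$ and $z^TU'z=(U'^{-1})_{ii}=1$, so (3) gives $\tau(U)=\tau(U')$. ∎

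*Proof of Theorem 5.3.* Necessity follows from Theorem 5.1 and Lemma C.2. Conversely, the lemma shows that $U$ is congruent to $E_T$ for a Dynkin or affine tree $T$.

Among such trees on $n$ vertices, the Smith normal form determines the type. It gives the corank, and the product of its nonzero entries is $n+1$ in type $A_n$, is $4$ in types $D$ and $\tilde D$, and is $9-k$ in types $E_k$ and $\tilde E_k$. So $T$ and $\Delta$ are orientations of the same tree.

By Theorem 5.1(b), $Q\in[T]_m$. Finally, all colorings of a tree lie in one class. Indeed, in a fixed numbering their companions differ by diagonal sign changes, so Theorem 5.1(a) applies. (This fact is also Lemma 3.2 of Gubitosi & Qureshi, 2026.) ∎

## D. Proof of Theorem 6.2

### D.1 The structure of patterns

Call $(\text{angle}-1)$ the *weight* of a corner. A pattern has $n-1$ nodes, so its corners have total weight $(n-1)m-2$. The outer face therefore has weight $(n-3)m$.

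**Lemma D.1.** *In a pattern:*

1. *No hole contains a leaf, and no three edges are parallel.*
2. *Two edges at angle zero are twins. A sector of angle $1$ between parallel edges contains no other edge.*
3. *Let $i,j$ both join $a$ to $b$. If they are partners with hole corner $(i,j)$ at $a$, then $g_b(i,j)=g_a(i,j)+1$. If they are not partners, then $g_b(i,j)=g_a(i,j)$.*
4. *The graph has one of the three shapes in Theorem 6.2.*

*Proof.* (1) A leaf corner has weight $m+1$, which (P2) and (P3) exclude from a hole. Three parallel edges would therefore bound two digon holes, with total angle $2m+2$. The outer corners at their two nodes would have total angle $2$. Since outer angles are positive, there would be no further edge, contradicting $n\ge5$.

(2) Both statements follow from (1) and (P3).

(3) The first statement is (P2). If $i,j$ are not partners, one side of their cycle contains a single face, and by (1) it is outer. Let this side contain $t$ further nodes, and let its sectors at $a,b$ have angles $g,g'$. Computing its weight gives
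$$g+g'-2+tm=(n-3)m.$$
By (2), $1\le g,g'\le m+1$, so $g+g'-2\in\{0,m,2m\}$. The value $0$ would force both $t=n-3$ and, by (2), $t=0$. The value $2m$ would leave no edges on the other side, which contains two faces. So $g+g'=m+2$, as required.

(4) Remove the pendant trees, which lie in the outer face by (1). What remains is a theta graph, or two cycles joined by a path of length $s\ge0$. The holes have total weight $2m-2$.

In a theta graph, each interior node of the path between the holes contributes $m$ to this total. If there is such a node, neither hole is a digon, so all weights are nonnegative. Hence there is at most one such node, and none if $m=1$.

For two cycles, the graph is paired unless the face touching both is a hole. In that case, let the cycle bounding the other hole have length $r$. If $s\ge1$, the nodes off the enclosing cycle contribute $(r+s-1)m-1\ge2m-1$. If $s=0$ and $r\ge3$, they contribute at least $2m$. In both cases the remaining weights are nonnegative, a contradiction. So $s=0$ and $r=2$. ∎

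The lemma gives a convenient description of the quiver. Each common node $a$ of $i,j$ *contributes* an arrow $i\to j$ of color $g_a(i,j)-1$, and two contributions of different colors cancel.

If twins have their zero angle at one node, their other node has degree two by (2) and (3). Interchanging the names of twins therefore leaves the quiver unchanged.

### D.2 Closure under mutation

Let $j$ join $a$ to $b$. If $j$ has a twin, name the two edges so that the zero corner precedes $j$. At $a$ and $b$, record the position of each edge end as its angle from $j$.

The *flip* at $j$ moves $j$ to position $1$ at both nodes. Ends formerly in position $1$ move to position $0$ at the other node, with one exception. An end of the partner of $j$ stays in place, and $j$ is put just before it. The edges that move form the set $P$ of Definition 3.2.

**Lemma D.2.** *The flip of a pattern with quiver $Q$ is a pattern with quiver $\mu_jQ$.*

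*Proof.* Perform the flip in two stages. First slide each moving end along $j$, placing it just before $j$ at angle zero. A slide removes a corner of angle $1$ from one face. It also replaces a corner of angle $g$ in a face by two corners of angles $0$ and $g+1$. Then turn both ends of $j$ by one unit, so that on each side of $j$ one angle rises by one and another falls by one. Both stages preserve the faces and their weights.

No loop results, since an edge of $P$ parallel to $j$ moves at both ends. Twins not involving $j$ stay together. If $j$ has a partner, no end enters or leaves their digon. The only possible new zero angle lies in that digon. Thus we obtain a pattern.

The colors at $j$ change as in Definition 3.2. Contributions within $P$, and between edges outside $P\cup\{j\}$, are unchanged. Now let $p\in P$ meet $a$, and let $r\notin P\cup\{j\}$ meet $a$ or $b$. Write $c=c(j,r)$ when this is defined.

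If $p$ is parallel to $j$, one arrow $p\to r$ of color $c-1$ becomes one of color $c$. This is the effect of adding two arrows of color $c$.

Otherwise, the flip removes a contribution of color $g_a(j,r)-2$ if $r$ meets $a$, and creates one of color $g_b(j,r)-1$ if $r$ meets $b$. There are five cases.

- **$r$ meets only $b$.** One arrow of color $c$ is added.
- **$r$ meets only $a$ and is not the partner of $p$.** One arrow of color $c-1$ disappears, as it does when one of color $c$ is added.
- **$r$ meets only $a$ and is the partner of $p$.** Their hole corner at $a$ is $(p,r)$. By Lemma D.1(3), their other contribution has color $c$, and it now survives.
- **$r$ meets both nodes and is not the partner of $j$.** One arrow of color $c-1$ becomes one of color $c$, in agreement with $a_{jr}=2$.
- **$r$ is the partner of $j$.** Their hole corner $(j,r)$ is at $b$, so $g_a(j,r)=g_b(j,r)+1$. Nothing changes, in agreement with $a_{jr}=0$.

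Each case agrees with mutation. ∎

The counterclockwise flip undoes the flip. By Lemma D.2 applied to the mirror image, its effect on the quiver depends only on the quiver. So $\mu_j$ is injective on the finite set of pattern quivers with a given vertex set. Its inverse on that set is therefore a power of $\mu_j$.

### D.3 Reduction to a tree

**Lemma D.3.** *Every pattern can be flipped to one whose quiver is a coloring of the tree $\tilde D_{n-1}$.*

*Proof.* Let $\nu$ count the sides of edges that face a hole. A flip at $j$ changes the adjacent faces of no edge except $j$.

Suppose a hole $H$ has at least three corners. Choose consecutive corners $(u,j)$ at $b$ and $(j,p)$ at $a$ of $H$, so that $p$ borders the outer face and one of the following holds:

- (i) all other corners at $b$ are outer;
- (ii) $j$ has holes on both sides.

In the paired case, obtain (i) by taking $b$ off the other cycle. In the other two cases, $H$ has both edges that border the outer face and edges that do not, which gives (ii).

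Put $t=g_a(j,p)\ge1$. By (P2) and (P3), $t+g_b(u,j)\le m+1$, so $g_b(j,u)>t$. Flip $j$ exactly $t$ times. No renaming of twins occurs: if $j$ has a partner $y$, then $g_a(j,y)>t$ and $g_b(j,y)\ge t$ by Lemma D.1.

The edge $p$ slides at the last flip, so the side of $j$ that faced $H$ becomes outer. The end of $u$ at $b$ does not slide, so in case (i) the other side of $j$ stays outer. In either case $\nu$ decreases.

We thus reach a pattern with two digon holes, which have no common edge. Flip an edge $j$ of one digon until it becomes a twin. Its other side then borders the same face as the other side of its twin, namely the outer face. So $\nu$ is still $4$. Do the same for the second digon, which preserves the first pair of twins.

The pattern is now a tree on $n-3$ nodes with two pairs of twins attached. The tree is dual to a dissection of a convex polygon into $(m+2)$-gons, and the twins mark two boundary sides. Flipping a tree edge rotates the corresponding diagonal within the union of its two cells. Such rotations connect all dissections, since one can repeatedly increase the number of diagonals at a fixed vertex until the dissection is a fan.

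The polygon has $(n-3)m$ unmarked sides. Giving $m$ of them to each cell produces a dissection in which every diagonal separates the two marked sides. The corresponding pattern is a path with twins at both ends. Its quiver is a coloring of $\tilde D_{n-1}$. ∎

*Proof of Theorem 6.2.* The three shapes were established in Lemma D.1. Every coloring of $\tilde D_{n-1}$ lies in $[\tilde D_{n-1}]_m$, as shown at the end of Appendix C. By Lemmas D.2 and D.3, and since mutations of pattern quivers are reversible, every pattern quiver lies in this class. The set of pattern quivers is nonempty and closed under mutation, so by Lemma B.3 it is the whole class. ∎
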